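# Conditioning Random Utility Models on Partial Preferences: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the random utility models that can be efficiently conditioned on *arbitrary partial orders*. Take any family of atomless utility distributions with full support. If a single increasing change of the utility scale makes all of them log-concave, then the Gibbs sampler mixes in polynomial time and the likelihood of a partial order can be approximated in polynomial time. In every other case the Gibbs sampler can take exponential time, and both sampling and approximating the likelihood are #BIS-hard.

For additive noise $Z$, the first case occurs exactly when $Z$, or $e^{aZ}$ for some $a\ne0$, is log-concave. For the Plackett-Luce model on $m$ alternatives with weight ratio $\eta$, we prove that $m^{2+o(1)}(1+\log\eta)$ Gibbs sweeps suffice for every partial order. The exponent 2 is optimal.

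## Introduction

A random utility model ranks alternatives by drawing an independent utility for each of them and sorting. Gumbel utilities give the Plackett-Luce model (PL) (Yellott 1977), Gaussian utilities give Thurstone's model, and heavier tails are a natural choice for data with outliers.

Observed preferences are often partial orders. To use all the information in such an observation, a learning algorithm needs its likelihood, or samples from the model conditioned on it. Liu et al. (2019) built an EM algorithm for PL mixtures on such samples. Their better sampler in experiments was a Gibbs sampler on the utilities. They pointed out that it applies to every random utility model. They left open both its mixing time and whether linear extensions can be sampled efficiently under general distributions.

This leads to our question: *Which random utility models can be efficiently conditioned on partial orders, and when does the Gibbs sampler succeed?*

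**Our Contributions.** Both parts of the question have the same answer (Theorem 1). The dividing line is whether the utility distributions are log-concave on some common scale. We assume no smoothness, and not even the existence of densities. Unless #BIS, the problem of counting independent sets in bipartite graphs, can be approximated in polynomial time, the Gibbs sampler is polynomial for every finite family that has any polynomial-time sampler.

*The boundary.* The main step is Theorem 2. If no partial order can give an alternative a bimodal likelihood, then a common log-concave scale exists, and we construct it. For additive noise, Theorem 3 shows that a linear or exponential scale always suffices. Some noise distributions that are not log-concave are therefore tractable, while every Student $t$ distribution is hard.

*The two sides.* Theorem 4 proves polynomial mixing on one side of the boundary. Theorem 5 proves slow mixing and #BIS-hardness on the other.

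*Plackett-Luce.* Theorem 6 determines the worst-case number of sweeps up to a factor $m^{o(1)}(1+\log\eta)$.

**Related Work.** Lu and Boutilier (2014) learned Mallows models by sampling linear extensions. Liu et al. (2019) adapted that sampler to PL and stated a mixing bound, exponential in the number of compared alternatives, for layered preferences. Their Gibbs sampler extends one by Azari Soufiani, Parkes, and Xia (2012). Later work on PL treats structured partial orders (Zhao and Xia 2019; Ma et al. 2021).

When the densities are log-concave, general methods for log-concave sampling and integration already apply (Applegate and Kannan 1991). What is new here is the converse, together with the analysis of the Gibbs sampler. We know of no earlier classification of this kind.

Identically distributed utilities give uniform linear extensions. These are #P-hard to count (Brightwell and Winkler 1991). They can be sampled in $O(m^3\log m)$ steps (Bubley and Dyer 1999), recently improved to $O(m^2\log m)$ by Wang (2026), whose algorithm is faster than Gibbs sampling. In the uniform case the Gibbs sampler has been analyzed for chains (Randall and Winkler 2005) and for orders of height two with bounded interaction (Huber 2014). Kook and Vempala (2026) treat its random-scan version on general convex bodies. For partial orders, their bound can be as large as about $m^5$ single updates from a warm start. Theorem 6 gives $m^{3+o(1)}$ updates in any fixed order, needs no warm start, and allows weights.

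Several tools are borrowed. The scale in Theorem 2 is modeled on the least concave utilities of Debreu (1976) and uses the curvature index of Pratt (1964). The functional equation in Theorem 3 is classical (Pfanzagl 1959). Simulating Boolean variables by two-phase gadgets, and then tuning their weights, are standard in approximate counting (Bulatov et al. 2013; Cai et al. 2016).

## Preliminaries

Let $c_1,\dots,c_m$ be the alternatives. A *utility distribution* is a continuous, strictly increasing distribution function $F$ on $\mathbb R$. Let $\mathcal F$ be a nonempty family of these.

**Definition 1 (Instance)** *An instance over $\mathcal F$ consists of a strict partial order $V$ and distributions $F_1,\dots,F_m\in\mathcal F$. Let $K_V=\{x: x_i>x_j\text{ whenever }c_i\succ c_j\text{ in }V\}$. For independent $x_i\sim F_i$, the likelihood $\Pr(V)$ is the probability of $K_V$, and $\pi$ is the law of $x$ conditioned on $K_V$.*

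A *rescaling* is an increasing homeomorphism $\varphi$ from the utility line onto an open interval $I$. It replaces each $F$ by $F\circ\varphi^{-1}$ and leaves the law of the ranking unchanged. We extend distribution functions by 0 and 1 outside $I$.

**Definition 2 (Joint log-concavity)** *$\mathcal F$ is jointly log-concave if, after one common rescaling, every member has a log-concave density.*

The $\xi$-quantile of $F_i$ restricted to $(L,U)$ is
$$Q_i(L,U,\xi)=F_i^{-1}\big((1-\xi)F_i(L)+\xi F_i(U)\big).$$
It is nondecreasing in $L$ and $U$.

---

**Algorithm 1: Gibbs sampler** (Liu et al. 2019)

1. **Input:** an instance, a start $x\in K_V$, and a number of sweeps $T$.
2. In each sweep, perform steps 3 and 4 for $i=1,\dots,m$.
3. Set $L=\max\{x_j:c_i\succ c_j\}$ and $U=\min\{x_j:c_j\succ c_i\}$. If a set is empty, use the corresponding end of the utility interval.
4. Draw $\xi$ uniformly from $(0,1)$ and set $x_i=Q_i(L,U,\xi)$.
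5. **Return** the ranking of $x$.

---

The numbering of the alternatives is arbitrary. Every update preserves $\pi$, and the algorithm commutes with rescaling. The *insertion start*, used by Liu et al., is obtained by one pass in which alternatives not yet placed are ignored.

The *error* of a sampler is the total variation distance between its ranking and the ranking under $\pi$. An *efficient sampler* achieves error $\epsilon$ in time $\mathrm{poly}(m,1/\epsilon)$. An FPRAS achieves relative error $\epsilon$ with probability $3/4$ in such time. A task is *#BIS-hard* if an efficient algorithm for it would give an FPRAS for #BIS. No such FPRAS is known; see Liu and Yin (2026) for a subexponential algorithm.

Our algorithms count arithmetic operations, uniform draws, and evaluations of $F_i$ and $F_i^{-1}$ at unit cost. Our hardness reductions never evaluate a distribution. The letters $C$ and $c$ denote positive constants that may change from line to line.

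## A Dichotomy for Random Utility Models

**Theorem 1** *Let $\mathcal F$ be any family of utility distributions.*

*(i) Suppose $\mathcal F$ is jointly log-concave. Over each finite subfamily, Algorithm 1 has error at most $\epsilon$ after $\mathrm{poly}(m,1/\epsilon)$ sweeps, from the insertion start or any start with coordinates in a fixed bounded interval. Moreover, $\Pr(V)$ has an FPRAS.*

*(ii) Otherwise, there is a finite subfamily over which sampling and approximating $\Pr(V)$ are both #BIS-hard. Over this subfamily there are arbitrarily large instances, with starts in a fixed bounded interval, on which Algorithm 1 has error at least $1/2-o(1)$ for $e^{\Omega(m)}$ sweeps.*

Part (i) follows from Theorem 4, and part (ii) from Theorems 2 and 5. We first locate the boundary.

### Constructing the Common Scale

**Definition 3 (Gadget and response)** *A gadget is a finite partial order with one distinguished alternative, the root, in which every other alternative has a distribution from $\mathcal F$. Its response $g(x)$ is the probability that all comparisons hold when the root has utility $x$.*

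Responses are positive and continuous. Both $F$ and $1-F$ are responses for $F\in\mathcal F$. A product of responses is a response, obtained by identifying roots. If $g$ is a response, $F\in\mathcal F$, and $N,n\ge1$ are integers, then so is
$$y\mapsto\int_{x<y} g(x)^N\,\big(F(y)-F(x)\big)^n\,dF(x).\tag{1}$$
To obtain it, give the root of $g^N$ distribution $F$, put a new root above it, and put $n$ incomparable alternatives with distribution $F$ in between.

Call $g$ *unimodal* if $g(y)\ge\min\{g(x),g(z)\}$ whenever $x<y<z$. This property does not depend on the scale.

**Theorem 2** *$\mathcal F$ is jointly log-concave if and only if every response is unimodal.*

**Proof:** On a log-concave scale, a response is a marginal of a log-concave function. It is therefore log-concave (Prékopa 1973), hence unimodal. For the converse, assume that every response is unimodal.

**Lemma 2.1** *Let $F\in\mathcal F$. If a response $g$ is nondecreasing, then $\log g$ is a concave function of $z=-\log(1-F)$. If $g$ is nonincreasing, then $\log g$ is a concave function of $\log F$.*

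**Proof:** Each $g^N(1-F)^n$ is unimodal. So $\log g-bz$ is unimodal for rational $b\ge0$, and by taking limits for all $b\ge0$. Choose $b$ to be the slope of a chord of $\log g$ as a function of $z$. Unimodality then says that the graph lies above that chord. The second claim is symmetric. □

Call a function *regular* if its derivative is positive and locally Lipschitz. Rescale so that some $F_0\in\mathcal F$ is $F_0(x)=x$ on $(0,1)$.

For any $F\in\mathcal F$, Lemma 2.1 shows that $\log F$ is concave in $-\log(1-x)$, and that $\log(1-F)$ is concave in $\log x$. Thus each of $F$ and $1-F$ is locally a concave function plus a quadratic. It follows that $F'$ exists and is locally Lipschitz. It is positive, because a strictly increasing concave function on an open interval has positive slope. So every $F$ is regular.

Let $\mathcal G$ be the smallest class containing $\mathcal F$ and closed under (1). Differentiating (1) shows that all its members are regular. For $g\in\mathcal G$ define, almost everywhere,
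$$a_g=(\log g)''/(\log g)'.$$
By Lemma 2.1, $(1-x)(\log g)'$ is nonincreasing, so $a_g\le1/(1-x)$. Also $a_{F_0}=-1/x$. The essential supremum $a$ of the family $\{a_g\}$ is therefore locally bounded. As with any essential supremum, $a=\sup_n a_{g_n}$ almost everywhere for some sequence $g_n\in\mathcal G$.

Rescale again by the regular function $\varphi$ with $\varphi'(x)=\exp\int_{1/2}^x a$. The chain rule turns $a_g$ into $(a_g-a)/\varphi'$. On the new scale,
$$\text{every }g\in\mathcal G\text{ is regular and log-concave, and }\sup_n a_{g_n}=0\text{ a.e.}\tag{2}$$

**Lemma 2.2** *On a scale satisfying (2), every $F\in\mathcal F$ has a log-concave density $f$.*

**Proof:** Put $B(x,y)=\log(F(y)-F(x))$ for $x<y$. Fix $x_0<y_0$ such that $f$ is differentiable at both points, every $g_n'$ is differentiable at $x_0$, and $\sup_n a_{g_n}(x_0)=0$. Almost every pair qualifies. Let $\Delta=F(y_0)-F(x_0)$. For $g=g_n$, define
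$$H(x,y)=\log g(x)+wB(x,y),\qquad w=(\log g)'(x_0)\,\Delta/f(x_0)>0.$$
Then $\partial_xH(x_0,y_0)=0$.

We claim that $x_0$ is a global maximizer of $H(\cdot,y_0)$. Use the coordinate $v=-B(x,y_0)$. Then
$$-\log(1-F(x))=-\log\big(1-F(y_0)+e^{-v}\big)$$
is concave in $v$. By Lemma 2.1, $\log g$ is an increasing concave function of this quantity. Hence $H(\cdot,y_0)=\log g-wv$ is concave in $v$, which proves the claim.

By Laplace's method,
$$h(y):=\sup_{x<y}H(x,y)=\lim_{N\to\infty}\frac1N\log\int_{x<y}g(x)^N\big(F(y)-F(x)\big)^{\lceil wN\rceil}dF(x).$$
The integrals belong to $\mathcal G$, so $h$ is concave by (2). If $\ell$ is a supporting line of $h$ at $y_0$, then $H(x,y)-\ell(y)$ is maximized at $(x_0,y_0)$. Its Hessian there is negative semidefinite. Dividing by $w$ gives
$$\nabla^2B(x_0,y_0)+\begin{pmatrix}a_{g_n}(x_0)f(x_0)/\Delta&0\\0&0\end{pmatrix}\preceq0.$$
Letting $a_{g_n}(x_0)$ approach 0 shows that $\nabla^2B\preceq0$ almost everywhere. Since $\nabla B$ is locally Lipschitz, $B$ is concave. Therefore $\log f(x)=\lim_{t\downarrow0}\big(B(x,x+t)-\log t\big)$ is concave. □

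Theorem 2 follows from (2) and Lemma 2.2. □

### Additive Noise

**Theorem 3** *Let $Z$ have a utility distribution. The family of laws of $Z+\mu$, $\mu\in\mathbb R$, is jointly log-concave if and only if $Z$, or $e^{aZ}$ for some $a\neq0$, has a log-concave density.*

**Proof:** For sufficiency, take $\varphi(x)=x$ or $\varphi(x)=e^{ax}/a$. Then $\varphi(Z+\mu)$ is a translate or a multiple of $\varphi(Z)$.

For necessity, let $\varphi:\mathbb R\to I$ be the composite rescaling built in the proof of Theorem 2, translated so that $\varphi(0)=0$. On this scale, let $F_\mu$ be the distribution with location $\mu$. The shift by $\mu$ becomes $k(y)=\varphi(\varphi^{-1}(y)+\mu)$. This map is regular, because $k=F_\mu^{-1}\circ F_0$.

The family is invariant under shifts, so $g\circ k\in\mathcal G$ whenever $g\in\mathcal G$. By (2), almost everywhere,
$$0\ge a_{g_n\circ k}=k'\cdot(a_{g_n}\circ k)+k''/k'.$$
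Taking the supremum over $n$ shows that $k$ is concave. The same argument for $-\mu$ shows that $k^{-1}$ is concave. So $k$ is affine, that is,
$$\varphi(x+\mu)=A(\mu)\varphi(x)+\varphi(\mu).$$
The positive function $A$ is continuous and satisfies $A(\mu+\nu)=A(\mu)A(\nu)$. Hence $A(\mu)=e^{a\mu}$ for some $a$.

If $a=0$, then $\varphi$ is additive, hence linear. Otherwise, exchanging $x$ and $\mu$ gives $\varphi(x)(e^{a\mu}-1)=\varphi(\mu)(e^{ax}-1)$, so $\varphi$ is a multiple of $e^{ax}-1$. In both cases $\varphi(Z)$ is log-concave by Lemma 2.2. □

**Example 1** *Gumbel, Gaussian, logistic and Laplace noise are tractable. So is $Z=\log Y$, where $Y$ is $\mathcal N(1,1)$ conditioned to be positive. Yet $Z$ is not log-concave: its log-density has second derivative $e^z-2e^{2z}$, which is positive for $z<-\log 2$.*

**Example 2** *A log-concave density is bounded and has exponential tails. Either condition in Theorem 3 thus implies $\mathbb E e^{c|Z|}<\infty$ for some $c>0$. All noise without such a moment is hard, including Student $t$ noise with any number of degrees of freedom. Different locations are essential, since a single distribution $F$ is uniform on the scale $\varphi=F$.*

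## Sampling Linear Extensions under Joint Log-Concavity

Work on a log-concave scale, translated so that $0\in I$. For a finite family there is $A\ge1$ such that every density satisfies
$$f\ge1/A\ \text{ on }[-1/A,1/A],\qquad f(x)\le Ae^{-|x|/A}\ \text{ everywhere}.\tag{3}$$
For the tractable families of Theorem 3, a single $A$ covers all locations in a bounded range.

**Theorem 4** *For log-concave densities satisfying (3), Algorithm 1 has error at most $\epsilon$ after $O(m^{18}\epsilon^{-7})$ sweeps from any start with $\mathbb E\max_i|x_i|=O(m)$. This includes the insertion start. Moreover, $\Pr(V)$ has an FPRAS.*

**Proof:** We trap the sampler between two stationary chains, one tilted slightly upward and one slightly downward. For $|\lambda|\le1/(2A)$, let $\pi^\lambda$ and $Q_i^\lambda$ correspond to the densities proportional to $f_i(x)e^{\lambda x}$.

**Lemma 4.1** *Let $(L,U)\subseteq I$. For $D\ge0$,*
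$$Q_i(L+D,U+D,\xi)\le Q_i(L,U,\xi)+D.$$
*If $\lambda>0$ and the tilted density, normalized on $(L,U)$, is at most $M$ with $M\ge1$, then*
$$Q_i(L,U,\xi)\le Q_i^\lambda(L,U,\xi)-\frac{\lambda\xi^2(1-\xi)}{4M^2}.$$

**Proof:** The function $u\mapsto F_i(F_i^{-1}(u)+D)$ is concave, since $f_i(x+D)/f_i(x)$ is nonincreasing. Jensen's inequality gives the first claim.

For the second, let $\rho$ be the normalized tilted density, $q$ its $\xi$-quantile, and $t=\lambda\xi^2(1-\xi)/(4M^2)$. The untilted density is proportional to $\rho(x)e^{\lambda(q-x)}$. This function has mass $a\ge\xi+\lambda\xi^2/(2M)$ below $q$ and mass $b\le1-\xi$ above $q$. Its mass on $[q-t,q]$ is at most $2Mt\le(1-\xi)a-\xi b$. So its mass below $q-t$ is at least $\xi(a+b)$. □

By the first inequality, each insertion raises the positive part of the largest utility by at most $Q_i(0,\sup I,\xi)$, which has bounded mean. The smallest utility is handled symmetrically. So the insertion start qualifies.

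Let $M_i(x)$ be the supremum of the conditional density of $x_i$ given the other coordinates.

**Lemma 4.2** *Under $\pi^\lambda$, we have $\mathbb E(\sum_i|x_i|)^2\le Cm^4$ and $\mathbb EM_i\le Cm^2$.*

**Proof:** The unnormalized density $p=\mathbf 1_{K_V}\prod_i f_i(x_i)e^{\lambda x_i}$ is log-concave and at most $A^me^{-\sum|x_i|/(2A)}$. Let $r=1/(2Am)$. Assign the values $r,3r,\dots,(2m-1)r$ along a linear extension to obtain $z\in K_V$. Then $p\ge C^{-m}$ on the cube $z+(-r,r)^m$. Hence $\int p\ge(Cm)^{-m}$ and $\mathbb E e^{\sum|x_i|/(4A)}\le(Cm)^m$. This gives the first bound.

Let $s=1/(2m)$. For $|t|<sr$, we can write $(1-s)x+sz=(1-s)(x+te_i)+sz'$ with $z'$ in the cube. Log-concavity gives
$$\sup_{|t|<sr}p(x+te_i)\le C\,p\big((1-s)x+sz\big).$$
Integrate over $x$ and divide by $\int p$. The right side becomes $C(1-s)^{-m}\le2C$. The left side becomes $1+2sr\,\mathbb EM_i$, because on each line in direction $e_i$ every nonempty level interval is lengthened by $2sr$. □

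In particular, under $\pi$,
$$\mathbb P\Big(\min_{i\ne j}|x_i-x_j|\le t\Big)\le Cm^4t.\tag{4}$$

Take $\lambda=\epsilon^2/(C'm^8)$ with $C'$ large. The set $K_V$ is closed under coordinatewise maximum and minimum. By the FKG inequality (Karlin and Rinott 1980), increasing functions are positively correlated under a product measure conditioned on such a set. Hence $\pi^{-\lambda},\pi,\pi^\lambda$ are stochastically ordered, and we can start their stationary Gibbs chains with $X^-\le X\le X^+$.

Run these three chains and the actual sampler $Y$ with the same variables $\xi$. The order $X^-\le X\le X^+$ persists. At every time,
$$\mathbb E\sum_i(X_i^+-X_i^-)=\int_{-\lambda}^{\lambda}\mathrm{Var}_{\pi^s}\Big(\sum_i x_i\Big)\,ds\le C\lambda m^4.\tag{5}$$

Let $D=\max_i(Y_i-X_i^+)_+$. Initially $\mathbb ED\le Cm^2$, and by Lemma 4.1, $D$ never increases. Call a sweep *good* if every update of $X^+$ has $M_i\le Cm^3/\epsilon$ and $\min\{\xi,1-\xi\}\ge\epsilon/(Cm)$. By stationarity and Lemma 4.2, each sweep is good with probability at least $1-\epsilon/20$. By Lemma 4.1, a good sweep replaces $D$ by at most $(D-c\epsilon^6m^{-16})_+$.

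By Markov's inequality, with probability at least $1-\epsilon/5$, the initial $D$ is $O(m^2/\epsilon)$ and at least half of the first $T$ sweeps are good. For $T\ge Cm^{18}\epsilon^{-7}$ this forces $Y\le X^+$. Symmetrically, $Y\ge X^-$ with probability at least $1-\epsilon/5$.

By (4) and (5), with probability at least $1-\epsilon/2$ the sum $\sum_i(X_i^+-X_i^-)$ is smaller than every gap between coordinates of $X$. When all these events hold, $Y$ and $X$ have the same ranking.

For the FPRAS we follow Brightwell and Winkler (1991). Use samples to add comparisons of conditional probability at least $1/3$, one at a time, until $V$ becomes a linear order $R$. Estimating these at most $m^2$ probabilities gives $\Pr(R)/\Pr(V)$.

It remains to approximate $\Pr(R)$. Let $t=\epsilon/(Cm^4)$. Cut $I$ at all points where some $F_i/(1-F_i)$ equals $(1+t)^j$ for an integer $|j|\le Cm^2/(\epsilon t)$. Concavity of $f_i\circ F_i^{-1}$ gives $f_i\ge F_i(1-F_i)/A$, so the inner cells have length at most $At$. Since $\Pr(R)\ge(Cm)^{-m}$, the two outer cells are occupied with conditional probability at most $\epsilon/10$. By (4), $\Pr(R)$ is then within a factor $1\pm\epsilon$ of the probability that the utilities occupy distinct cells in the order $R$. Dynamic programming over the cells computes the latter. □

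**Remark on Mixtures** For a mixture with weights $\alpha_r$, choose component $r$ with probability proportional to an estimate of $\alpha_r\Pr_r(V)$ and run Algorithm 1 in that component. This samples the missing data of the E-step in polynomial time whenever each component satisfies Theorem 4. Different components may use different scales.

## Hardness without Joint Log-Concavity

**Theorem 5** *If some response is not unimodal, then the conclusions of Theorem 1(ii) hold over the finitely many distributions in its gadget.*

**Proof:** Rescale so that one of these distributions is uniform on $(0,1)$, and call alternatives with this distribution *uniform*. Replace the response $g$ by $g^nx(1-x)$ for a large $n$. Then $G=\log g$ tends to $-\infty$ at both ends, and there are still points $y_-<y<y_+$ with $G(y)<\min\{G(y_-),G(y_+)\}$. For $s,t\ge0$, put
$$G_{s,t}(x)=G(x)+s\log x+t\log(1-x).$$

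Suppose $G$ has a maximizer to the left of $y$. Raise $s$ from 0 until the maxima of $G_{s,0}$ on the two sides of $y$ agree. This happens by continuity, since the right maximum is larger for large $s$. Throughout, $G_{s,0}(y)<G_{s,0}(y_+)$. If instead $G$ has a maximizer to the right of $y$, raise $t$.

Either way we obtain $(s_*,t_*)$ whose compact set $\mathcal M$ of maximizers meets both sides of $y$ and avoids $y$. Let $p<y<q$ be the nearest points of $\mathcal M$. Fix a rational $0<\kappa\le(q-p)/2$, and put $\delta=\min\{p,\kappa(1-q)\}/4$. Define the *wells*
$$W_0=(p-\delta,p+\delta),\qquad W_1=(q-\delta,q+\delta).$$

**Lemma 5.1** *There is a segment in $\{s,t>0\}$, with rational endpoints and constant $s+t$, along which all maximizers of $G_{s,t}$ lie in $W_0\cup W_1$. At one endpoint they all lie in $W_0$, and at the other in $W_1$.*

**Proof:** The function $B_\alpha(x)=\alpha\log x+(1-\alpha)\log(1-x)$ is strictly concave with mode $\alpha$. The difference $B_\alpha(q)-B_\alpha(p)$ increases with $\alpha$ and vanishes at some $\alpha_*\in(p,q)$. Choose $p<\alpha_0<\alpha_*<\alpha_1<q$. For $\alpha\in[\alpha_0,\alpha_1]$, only $p$ and $q$ can maximize $B_\alpha$ on $\mathcal M$. Only $p$ does so at $\alpha_0$, and only $q$ at $\alpha_1$.

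Let $\sigma_n\downarrow0$ and $\beta_n\to\alpha$, and let $x_n$ maximize $G_{s_*,t_*}+\sigma_nB_{\beta_n}$. Comparison with any $x\in\mathcal M$ gives $B_{\beta_n}(x_n)\ge B_{\beta_n}(x)$ and $G_{s_*,t_*}(x_n)\to\max G_{s_*,t_*}$. So every limit point of $(x_n)$ maximizes $B_\alpha$ on $\mathcal M$.

For small $\sigma$, the segment $(s_*+\sigma\alpha,\,t_*+\sigma(1-\alpha))$, $\alpha\in[\alpha_0,\alpha_1]$, therefore has the required maximizers. The wells are open, so this survives a small perturbation that makes the endpoints rational. □

**The switch.** Let $N$ be a large multiple of the denominators of the endpoints. Take $(s,t)$ on the segment with $sN$ and $tN$ integers. A *switch* consists of a uniform root and three parts attached to it:

- $N$ copies of the gadget for $g$;
- $sN$ uniform alternatives below the root;
- a chain of $tN$ uniform alternatives above the root.

Its *shadow* is the $\lceil\kappa tN\rceil$-th lowest member of the chain.

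Conditioned on the comparisons in the switch, the root has density proportional to $e^{NG_{s,t}}$. Given its utility $x$, the attached parts are independent, and the chain is a sorted uniform sample from $(x,1)$. By compactness of the segment and Hoeffding's inequality, the following all hold except with probability $Ce^{-cN}$, uniformly along the segment:

1. The root lies in a well.
2. The root's bounds $L$ and $U$ are within $\delta$ of it.
3. The shadow is within $\delta$ of $x+\kappa(1-x)$.

Call the switch *low* or *high* according to its well. By the choice of $\delta$, the possible utilities then fall in four disjoint ranges:
$$\text{low root}<\text{low shadow}<\text{high root}<\text{high shadow}.\tag{6}$$

Let $\rho$ be the odds of high to low. For large $N$ it is below 1 at one end of the segment and above 1 at the other. Moving to the next admissible $(s,t)$ multiplies the unnormalized density by $x/(1-x)$, and so changes $\rho$ by at most a constant factor $C_1$. Some switch therefore has $1\le\rho\le C_1$.

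**Slow mixing.** Take this switch. Let $E_b$ be the event that the root is in $W_b$ and all utilities are in $[\beta,1-\beta]$. Given a root in a well, each of the $O(N)$ independent gadget copies and uniform draws lies in this range with probability tending to 1 as $\beta\to0$, uniformly in the root. Thus a small constant $\beta$ gives $\pi(E_b)\ge e^{-cN/2}$ for $b=0,1$.

The wells are more than $\delta$ apart. By properties 1 and 2, in a stationary run of $T$ sweeps the root stays in one well except with probability $CTe^{-cN}$. Conditioning on $E_b$ shows that some start in $E_b$ leaves $W_b$ with probability at most $CTe^{-cN/2}$.

Now take two disjoint copies of the switch, so that $m=\Theta(N)$. Start the first high and the second low in this way. For $T\le e^{cN/4}$, the first root outranks the second with probability $1-o(1)$. The correct probability is $1/2$ by symmetry.

**The reduction.** An *upset* of a directed acyclic graph is a vertex set $S$ such that $u\in S$ and $u\to v$ imply $v\in S$. Approximately counting upsets is equivalent to #BIS (Dyer et al. 2004). Upsets are self-reducible, so an efficient sampler for them gives an FPRAS (Jerrum, Valiant, and Vazirani 1986).

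First consider a graph with $n'$ vertices and a switch with $\rho\in[1/3,3C_1]$. Let $V_0$ be the disjoint union of one switch per vertex and a chain of $N$ uniform alternatives. Fix a rational number $y_0$ strictly between the closures of the wells. The $\lceil y_0N\rceil$-th lowest member of this chain, the *marker*, lies between the wells except with probability $Ce^{-cN}$. Comparing roots with the marker reads their states from the ranking.

Form $V$ from $V_0$ by requiring the shadow of $v$ to beat the root of $u$ for every arc $u\to v$. By (6), outside an event of probability $Cn'e^{-cN}$, these comparisons hold exactly when the high switches form an upset. Therefore
$$\frac{\Pr(V)}{\Pr(V_0)}=(1+\rho)^{-n'}\sum_{S\text{ upset}}\rho^{|S|}\ \pm\ Cn'e^{-cN}.\tag{7}$$
The main term is at least $C^{-n'}$. For $N\ge C(n'+\log(1/\epsilon))$, the error is at most an $\epsilon$ fraction of it. In particular, the comparisons are acyclic. The same estimate shows that, given $V$, the set of roots above the marker is within $O(\epsilon)$ in total variation of the law on upsets proportional to $\rho^{|S|}$.

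Next we remove the bias $\rho$ by enlarging a given graph with $n$ vertices. Put $r=\rho/(1+\rho)$. After summing out the new vertices, two attachments change the odds of a vertex $u$ as follows:

- A new vertex $v$ with $u\to v$ multiplies them by $r$.
- A new vertex $v$ with $v\to u$, itself carrying $k$ attachments of the first kind, multiplies them by $1+\rho r^k$.

Use the first kind until the odds are at most 1. Then, for $k=0,\dots,K$, use the second kind as long as the odds stay at most 1. After stage $k$ the odds exceed $1/(1+\rho r^k)$, so every stage makes $O(1)$ attachments. With $K=O(\log(n/\epsilon))$, the final odds lie in $[1-\epsilon/n,1]$.

Do this at every original vertex. The enlarged graph has $n'=O(n\log^2(n/\epsilon))$ vertices. The sum in (7) is an explicit factor times the number of original upsets, up to relative error $O(\epsilon)$. The restriction of a weighted random upset to the original vertices is within $O(\epsilon)$ of uniform.

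Finally, the reduction must find a suitable switch and its odds. The bound on $n'$ holds uniformly for $\rho\in[1/3,3C_1]$, so $N$ can be fixed first. For each of the $O(N)$ candidate switches, estimate the probability that the root beats the marker. The assumed algorithm does this, through a sample frequency or a ratio of two likelihoods. Select a switch with estimated odds in $[1/2,2C_1]$, and use that estimate in the construction. A relative error of $\epsilon/(Cn')$ changes each weight in (7) by a factor $1\pm O(\epsilon)$.

An FPRAS for $\Pr(V)$ now approximately counts upsets, and an efficient sampler for rankings approximately samples them. □

## The Mixing Time for the Plackett-Luce Model

In PL, alternative $c_i$ has distribution $F_i(u)=\exp(-\theta_ie^{-u})$, where $\theta_i>0$ and $\sum_i\theta_i=1$. Let $\eta=\theta_{\max}/\theta_{\min}$.

**Theorem 6** *Let $m\ge2$, $\epsilon\le1/4$ and $\ell=\log(m/\epsilon)$. For every partial order and every PL parameter, Algorithm 1 with the insertion start has error at most $\epsilon$ after*
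$$m^2\,e^{O(\sqrt\ell\,\log\ell)}\,(1+\log\eta)$$
*sweeps. The implied constant is absolute. For $\epsilon=1/4$, some instances with $\eta=1$ require $\Omega(m^2)$ sweeps.*

**Proof:** Use the variables $x_i=e^{-u_i}$, which are exponential with rates $\theta_i$, and reverse $V$ accordingly. Run the sampler $Y$ and a stationary chain $X$ with the same variables $\xi$. We bound $|Y_i-X_i|$ by a concave function of $X_i$. Whenever an interval contains no coordinate of $X$, we can permanently lower this function to its chord over that interval.

**Lemma 6.1** *Let $\psi$ be continuous, concave and increasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi(x)=o(x)$ at infinity. If $|Y_i-X_i|\le\psi(X_i)$ for all $i$ at some time, then this holds at all later times.*

**Proof:** Let $h_\pm(x)=\max\{x\pm\psi(x),0\}$ and $F(x)=1-e^{-\theta x}$. Both $h_+$ and $h_-$ are nondecreasing and fix $0$ and $\infty$. The derivative of $F\circ h_\pm\circ F^{-1}$ at $F(x)$ is $h_\pm'(x)e^{\theta(x-h_\pm(x))}$. Both factors are nonincreasing for $h_+$ and nondecreasing for $h_-$. Jensen's inequality gives
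$$Q(h_+(L),h_+(U),\xi)\le h_+(Q(L,U,\xi)),$$
and the reverse inequality for $h_-$. So each update preserves $h_-(X_i)\le Y_i\le h_+(X_i)$. □

By decreasing $\epsilon$ by a constant factor, we may assume that $\ell$ is large. Put $k=\lceil\sqrt\ell\rceil$ and $w=e^{-6k}/(2m)$. Call a state *sparse* if every interval of length $2w$ contains at most $k$ of the numbers $\log x_i$, and $\theta_ix_i\le1/w$ for all $i$.

**Lemma 6.2** *Under $\pi$, a state is sparse except with probability $2e^{-5\ell}$.*

**Proof:** Given the ranking, the sorted coordinates $t_1<\dots<t_m$ have increments $E_j/\Lambda_j$. Here the $E_j$ are independent standard exponentials, and $\Lambda_j$ is the total weight in positions $j,\dots,m$. Conditioning on $V$ changes only the law of the ranking. Put $\Gamma_j=E_1+\dots+E_j$. Since $\Lambda_j$ decreases,
$$t_{j+1}/t_j\ge\Gamma_{j+1}/\Gamma_j,\qquad \sum_i\theta_ix_i=\Gamma_m.\tag{8}$$
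The variables $\log(\Gamma_{j+1}/\Gamma_j)$ are independent exponentials with rates $j$. The first condition therefore fails with probability at most $m(2mw)^k\le e^{-5\ell}$. The second fails with probability at most $2^me^{-1/(2w)}\le e^{-5\ell}$. □

**Lemma 6.3** *There is $\delta=w\,e^{-O(k\log k)}$, with $\delta\le w$, such that the following holds for every $z>0$ and every sparse start. With probability at most $1/2$, the next $k$ sweeps all end in sparse states and the last state has a coordinate with $|\log(x_i/z)|<\delta$.*

**Proof:** Use the coordinate $y=\log(x/z)$, and call $|y|$ the *distance*. The *reach* of an update is the larger of the distances of $L$ and $U$, possibly infinite. Let $\gamma=1/(C'k^2)$ with $C'$ large. An update is *unlucky* if it lands at distance less than $\gamma R$, where $R=\min\{\text{reach},w\}$. An update of $c_i$ is *close* if $\theta_iz\le3/w$ and it lands at distance less than $w$.

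When $\theta_iz\le3/w$, the unnormalized density $\exp(y-\theta_ize^y)$ varies by a bounded factor on $[-w,w]$. If the allowed interval meets $(-\gamma R,\gamma R)$, then its intersection with $[-w,w]$ has length at least $R/2$. So, given the past and given that an update is close, it is unlucky with probability $O(\gamma)$.

In a sweep ending in a sparse state, every unlucky update is close, and there are at most $k$ close updates. The chance that one of the first $k^2$ close updates is unlucky is $O(\gamma k^2)\le1/2$. It remains to show that, with no unlucky update, $k$ sweeps leave no point at distance below $\delta=\gamma^{2k}w$.

Suppose that a sweep begins with $r$ points at distance below $s\le w$. Every other point has reach at least $s$, so it lands at distance at least $\gamma s$. If $r\ge1$, consider the farthest of the $r$ near points, say with $y\ge0$. Every alternative constrained to lie to its right began at distance at least $s$, and so is at distance at least $\gamma s$ throughout the sweep. Our point thus has reach at least $\gamma s$ and lands at distance at least $\gamma^2s$.

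The sweep ends with at most $\max\{r-1,0\}$ points at distance below $\gamma^2s$. Start from $s=w$ and $r\le k$, and apply this $k$ times. □

Divide time into *epochs* of $\lceil3\ell\rceil k$ sweeps. For $j\in\mathbb Z$, define the window $J_j=\{x:|\log x-j\delta|<\delta\}$. An epoch *succeeds* if each window is free of coordinates of $X$ at some time during it. At most $2m$ windows are occupied at its start. Apply Lemma 6.3 to each of them in successive blocks of $k$ sweeps. With Lemma 6.2, the epoch fails with probability at most
$$2m\,2^{-3\ell}+2(\lceil3\ell\rceil k+1)e^{-5\ell}\le\epsilon/10.$$

Let $D=\max_i|Y_i-X_i|/\sqrt{X_i}$. By Lemma 6.1 it never increases. Consider a successful epoch that starts with value $D$. When $J_j$ is empty, Lemma 6.1 applies to the function obtained from $D\sqrt x$ by replacing its graph over $J_j$ with the chord. All these bounds hold at the end of the epoch.

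Every $x$ has $|\log x-j\delta|\le\delta/2$ for some $j$. There the ratio of the chord to $D\sqrt x$ equals
$$\frac{\cosh((\log x-j\delta)/2)}{\cosh(\delta/2)}\le\frac{\cosh(\delta/4)}{\cosh(\delta/2)}\le1-\frac{\delta^2}{16}.$$
So each successful epoch multiplies $D$ by at most $1-\delta^2/16$.

Let $P=(Cm\eta/\epsilon)^3$. By (8) and $t_1=E_1$, with probability at least $1-\epsilon/10$ a stationary state lies in $[1/P,P]^m$ and its logarithms are at least $1/P$ apart. By memorylessness, the insertion start has $\mathbb E\max_iY_i\le\sum_i1/\theta_i\le m^2\eta$. Thus initially $D\le P^{3/2}$ with probability at least $1-\epsilon/5$.

With probability at least $1-\epsilon/5$, at least half of the epochs succeed. After $C\delta^{-2}\log P$ epochs we then have $D\le P^{-3/2}/4$. If the final $X$ satisfies the bounds above, then $|Y_i/X_i-1|\le1/(4P)$ for all $i$, and the two rankings agree. The number of sweeps is $O(k\ell\,\delta^{-2}\log P)$, which proves the upper bound.

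For the lower bound, take equal weights and rescale the original utilities to be uniform on $(0,1)$. Let $V$ be the chain $c_1\succ\dots\succ c_n$, where $n=m-1>16$, and leave $c_m$ uncompared. Let $v_i(t)$ be the mean utility of $c_i$ after $t$ passes, counting insertion as the first. Then
$$v_i(t)=\tfrac12\big(v_{i-1}(t)+v_{i+1}(t-1)\big),\qquad v_0\equiv1,\quad v_{n+1}\equiv0,\quad v_i(0)=0.$$
For $0<b<1$, the function $(1-b^2)^{-t}(1+b)^{-i}$ satisfies the same recursion with larger boundary values, so it bounds $v_i(t)$. Taking $b=16/n$ gives $\sum_{i=1}^nv_i(t)\le n/8$ for $t\le n^2/512$.

The fraction of the chain ranked above $c_m$ then has mean at most $1/8$. Under $\pi$ its mean is $1/2$, so the error is at least $3/8$. □

## Conclusions and Future Work

Log-concavity on a common scale is exactly the condition under which the Gibbs sampler conditions a random utility model on every partial order in polynomial time. This statement is unconditional. It extends to all algorithms unless #BIS has an FPRAS. For PL, the sampler of Liu et al. (2019) needs nearly quadratically many sweeps in the worst case, with at most logarithmic dependence on the weight ratio.

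Two questions remain. The exponent in Theorem 4 has not been optimized, and we do not know the best one. Our classification also assumes a common support and no atoms, and families with different supports may contain further tractable cases.

## References

Applegate, D., and Kannan, R. 1991. Sampling and integration of near log-concave functions. In *STOC*.

Azari Soufiani, H.; Parkes, D. C.; and Xia, L. 2012. Random utility theory for social choice. In *NIPS*.

Brightwell, G., and Winkler, P. 1991. Counting linear extensions. *Order* 8.

Bubley, R., and Dyer, M. 1999. Faster random generation of linear extensions. *Discrete Mathematics* 201.

Bulatov, A.; Dyer, M.; Goldberg, L. A.; Jerrum, M.; and McQuillan, C. 2013. The expressibility of functions on the Boolean domain, with applications to counting CSPs. *Journal of the ACM* 60.

Cai, J.-Y.; Galanis, A.; Goldberg, L. A.; Guo, H.; Jerrum, M.; Štefankovič, D.; and Vigoda, E. 2016. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *Journal of Computer and System Sciences* 82.

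Debreu, G. 1976. Least concave utility functions. *Journal of Mathematical Economics* 3.

Dyer, M.; Goldberg, L. A.; Greenhill, C.; and Jerrum, M. 2004. The relative complexity of approximate counting problems. *Algorithmica* 38.

Huber, M. 2014. Near-linear time simulation of linear extensions of a height-2 poset with bounded interaction. *Chicago Journal of Theoretical Computer Science*.

Jerrum, M.; Valiant, L.; and Vazirani, V. 1986. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* 43.

Karlin, S., and Rinott, Y. 1980. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis* 10.

Kook, Y., and Vempala, S. S. 2026. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878.

Liu, A.; Zhao, Z.; Liao, C.; Lu, P.; and Xia, L. 2019. Learning Plackett-Luce mixtures from partial preferences. In *AAAI*.

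Liu, J., and Yin, Y. 2026. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657.

Lu, T., and Boutilier, C. 2014. Effective sampling and learning for Mallows models with pairwise-preference data. *Journal of Machine Learning Research* 15.

Ma, J.; Yi, X.; Tang, W.; Zhao, Z.; Hong, L.; Chi, E. H.; and Mei, Q. 2021. Learning-to-rank with partitioned preference: Fast estimation for the Plackett-Luce model. In *AISTATS*.

Pfanzagl, J. 1959. A general theory of measurement: Applications to utility. *Naval Research Logistics Quarterly* 6.

Pratt, J. W. 1964. Risk aversion in the small and in the large. *Econometrica* 32.

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

Randall, D., and Winkler, P. 2005. Mixing points on an interval. In *ANALCO*.

Wang, H. 2026. Optimal mixing of random-to-random shuffling on linear extensions. arXiv:2611.19829.

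Yellott, J. I. 1977. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology* 15.

Zhao, Z., and Xia, L. 2019. Learning mixtures of Plackett-Luce models from structured partial orders. In *NeurIPS*.
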